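# Optimal Closed-Loop Accuracy Under Componentwise Hölder Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how accurately an unknown componentwise Hölder plant can be regulated with $N$ observations. For NARX plants with a known input channel, the answer is a fixed point of an explicit map, up to a logarithmic factor in the amount of data and constants that do not depend on the Hölder constants. Online kinky inference attains this accuracy for all outputs at once, and no controller improves on it, even after freely designed experiments. Without noise, the optimal error of output $i$ has exact order $N^{-a_i}$, where the exponents solve a water-filling equation. A condition on the dependency graph decides when logarithmically many observations suffice. Up to logarithmic factors, the optimum is attainable without knowing the Hölder parameters. When they are known and no exogenous signals are present, it can also be certified from one trajectory, but in general only with randomization. Exact rates are also obtained for plants with an unknown input map.**

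***Index Terms*—Adaptive control, inference algorithms, nonlinear systems, robust control, sample complexity.**

## I. Introduction

Learning-based controllers rely on a model inferred from data and on a bound on its error. Lipschitz interpolation, nonlinear set membership and kinky inference (KI) derive such bounds from continuity alone [2]–[4], and they have been used in robust model predictive control (MPC) [5]. Manzano *et al.* [1] refined these methods with *componentwise Hölder kinky inference* (CHoKI), in which the Hölder constant and exponent are matrices $\mathcal L$ and $\mathcal P$. They bound the prediction error by the spacing of the data and propagate it through a recursion for reachable sets.

This leaves open what closed-loop accuracy a given amount of data can buy, and how that accuracy depends on the two matrices. Online KI controllers are known to converge asymptotically [4], [6], and estimation rates under stochastic noise are given in [7]. Finite bounds on the number of control mistakes are obtained in [8]. For smooth one-step problems, [9] gives matching regret bounds, which are governed by the dimension of the whole context–input space. For Lipschitz systems, the designed data set of [10] grows logarithmically with the accuracy, much as a logarithmic quantizer does [11]. The theory of feedback capability [12], [13] asks instead whether an unbounded uncertainty can be stabilized at all.

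Bounds that cover the whole domain miss a feedback effect. A better model confines the plant to a smaller set. The same number of samples covers that set more densely, which improves the model again. In a multivariable plant, the accuracy of each output thus depends on that of the others.

The objective of this article is to quantify this effect exactly. The error bound and the reachability recursion of [1] turn out to be two cases of one map. Upper and lower bounds are proven which show that its fixed point is the optimal closed-loop accuracy. For example, a plant whose two outputs can be identified at the rates $N^{-1/3}$ and $N^{-1/2}$ can be regulated at the rates $N^{-2}$ and $N^{-3}$, and no faster. To the best of our knowledge, the optimal rate is new even for a scalar plant with exponent $p<1$, where it is $N^{-p/(1-p)}$.

Further contributions concern unknown Hölder parameters, certified invariant sets, general nominal dynamics and unknown input maps.

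Several tools are borrowed. Counting errors by covering is standard (see, e.g., [9]), and fixed points of localized complexities are familiar in statistics [14]. Building the plant along the trajectory follows [12]. The proofs also use specialist voting [15], intersection of confidence intervals [16] and the potential method of [17].

*Notation:* Absolute values, inequalities, minima and maxima of vectors are taken componentwise, and $x\not\le y$ means that some component violates $x\le y$. We write $\mathbb B(r)=\{x:|x|\le r\}$ and $(s)_+=\max\{s,0\}$, and $\mathbb 1$ is a vector or matrix of ones. The positive constants $c,C$ depend only on the regressor dimension $n_w$ and on $\min_{i,j}\mathcal P_{ij}$. The constant $K$, and those implied by $\asymp$ (equality up to constant factors), may depend on the whole plant class. Constants may change from line to line.

## II. Componentwise Hölder Learning in Closed Loop

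Consider the plant

$$y(k+1)=f(w(k))+u(k)+e(k),\qquad w(k)=(y(k),\dots,y(k-n_a),v(k))\tag{1}$$

where $y,u,e\in\mathbb R^{n_y}$ and $w\in\mathbb R^{n_w}$. The exogenous signal $v(k)\in[-1,1]^{n_v}$, with $n_v\ge0$, is measured at time $k$. The set point and any known model of the drift are absorbed in $u$, so $f$ is the part that remains to be learned.

*Assumption 1:* There are matrices $\mathcal L\ge0$ and $\mathcal P\in(0,1]^{n_y\times n_w}$ such that, for all $w,w'$ and $i$,

$$|f_i(w)-f_i(w')|\le\mathfrak d_i(w-w'):=\sum_{j=1}^{n_w}\mathcal L_{ij}|w_j-w'_j|^{\mathcal P_{ij}}.\tag{2}$$

Moreover, $|f|\le\mu$ and $|e(k)|\le\bar e\le\mu$, where $\mu>0$, and the initial outputs lie in $\mathbb B(\mu)$.

A *scenario* is a choice of $f$, $e$, $v$ and initial outputs that satisfies Assumption 1. Each step reveals $z(k)=y(k+1)-u(k)=f(w(k))+e(k)$. The CHoKI predictor $\hat f_k(w)$ is

$$\tfrac12\min_{s<k}\big(z(s)+\mathfrak d(w-w(s))\big)+\tfrac12\max_{s<k}\big(z(s)-\mathfrak d(w-w(s))\big)\tag{3}$$

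clipped to $\mathbb B(\mu)$, with $\hat f_0=0$. Its error is $\varepsilon(k)=z(k)-\hat f_k(w(k))$. The control law

$$u(k)=-\hat f_k(w(k))\tag{4}$$

gives $y(k+1)=\varepsilon(k)$, and it keeps $|u|\le\mu$ and $|y|\le3\mu$ at all times.

### A. The Learning Map

Let $J_i=\{j:\mathcal L_{ij}>0\}$. For $j\in J_i$, a tolerance $\eta>0$ and a vector of radii $r\ge0$, define

$$\delta_{ij}(\eta)=\Big(\frac{\eta}{\mathcal L_{ij}}\Big)^{1/\mathcal P_{ij}},\qquad\mathcal N_i(r,\eta)=\prod_{j\in J_i}\max\Big\{1,\frac{r_j}{\delta_{ij}(\eta)}\Big\}.\tag{5}$$

The following lemma shows that $\mathcal N_i$ bounds the cost of learning $f_i$ on a box. All proofs are given in the appendix.

*Lemma 1:* Let $\eta\ge\bar e_i$. For any sequence of regressors, at most $C\mathcal N_i(r,\eta)$ instants satisfy both $|w(k)|\le r$ and $|\varepsilon_i(k)|>3\eta$. No instant does if $\eta\ge\mu_i$.

For $N\ge1$, the inequality $\mathcal N_i(r,\eta)\le N$ is equivalent to $\eta\ge\mathfrak t_N(r)_i$, where

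$$\mathfrak t_N(r)_i=\max_{\emptyset\ne S\subseteq J_i}\Big(\frac1N\prod_{j\in S}r_j\mathcal L_{ij}^{1/\mathcal P_{ij}}\Big)^{1/\sum_{j\in S}\mathcal P_{ij}^{-1}}\tag{6}$$

and an empty maximum is zero. When $\mathbb B(r)$ is the whole domain, (6) has the order of the noise-free bound of [1, Theorem 2] on the best grid of $N$ points. When $N=1$, it equals $\max_j\mathcal L_{ij}r_j^{\mathcal P_{ij}}$, which is the reachability map of [1, Lemma 4] up to a factor $n_w$.

Outputs in $\mathbb B(h)$ give regressors in $\mathbb B(r(h))$, where $r(h)=(h,\dots,h,\mathbb 1)$. Closing the loop yields the *learning map*

$$\Phi_N(h)=\max\big\{\bar e,\ \min\{\mu,\ \mathfrak t_N(r(h))\}\big\}.\tag{7}$$

This map is continuous and monotone. Its iterates from $\mu$ therefore decrease to its largest fixed point, denoted $h(N)$.

*Definition 1:* A vector $h$ is *$N$-sufficient* if $0<h\le\mu$ and $\Phi_N(h)\le h$. It is *$N$-necessary* if $0\le h\le\Phi_N(h)$.

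The vector $h(N)$ is always $N$-necessary. It is also $N$-sufficient whenever it is positive, in particular if $\bar e>0$.

### B. Optimal Accuracy

*Theorem 1:* Let $h$ be $N$-sufficient, and let $\Lambda=\log_2(2N\max_i\mu_i/h_i)$. The following hold in every scenario.

1) Under (3) and (4), $|y(k)|\le3h$ at all but $CN\Lambda$ instants $k\ge1$.
2) There is a predictor, independent of $\mathcal L$, $\mathcal P$, $\bar e$, $N$ and $h$, with which (4) gives $|y(k)|\le13h$ at all but $CN\Lambda^3$ instants. For fixed $n_w$, its cost at step $k$ is polynomial in $k$.

These counts cover the infinite horizon. Neither controller uses $N$ or $h$, so each satisfies all of its bounds at once.

The converse allows a much stronger controller. It knows the plant class and has unbounded inputs. Before the initial condition is set, it may also perform *experiments*, in which it adaptively selects any point $q\in\mathbb R^{n_w}$ and observes $f(q)$ exactly.

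*Theorem 2:* Let $h$ be $N$-necessary, and consider controllers that perform at most $T$ experiments.

1) If $T\le cN$, then for every deterministic controller there is a scenario in which $|y(k)|\ge h/4$ for all $k=1,\dots,T$.
2) If $T\le cN/\log_2^{n_w+1}(2N)$, there is a random scenario, drawn independently of the controller, in which every randomized controller satisfies

$$\Pr\big(|y(k)|\ge c\,h/\log_2(2N)\big)\ge3/4,\qquad k=1,\dots,T.$$

Taking $h=h(N)$ in both theorems gives the main result: *the optimal closed-loop accuracy with about $N$ observations is $h(N)$.* The constants are uniform in $\mathcal L$, $\mu$ and $\bar e$. The lower bounds hold in every component at once, so sacrificing one output does not improve another.

### C. Exact Rates

Let $\bar e=0$. Set $\sigma(j)=l$ if $w_j$ is a present or past value of $y_l$, and $\sigma(j)=0$ if $w_j$ belongs to $v$. With $b_0=0$, consider the polyhedron

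$$\mathcal A=\Big\{b\in\mathbb R_{\ge0}^{n_y}:\ \sum_{j\in J_i}\Big(\frac{b_i}{\mathcal P_{ij}}-b_{\sigma(j)}\Big)_+\le1\ \ \forall i\Big\}.$$

Let $a_0=0$ and $a_i=\sup_{b\in\mathcal A}b_i\in(0,\infty]$. Each $a_i$ is the value of a linear program.

The *dependency graph* has vertices $0,\dots,n_y$ and an edge $i\to\sigma(j)$ for each $j\in J_i$. This edge is *rough* if $\mathcal P_{ij}<1$.

Finally, let $\rho_i^*(T)$ be the infimum of the $\rho$ for which some deterministic controller ensures $|y_i(k)|\le\rho$ at all but $T$ instants $k\ge1$, in every scenario.

*Theorem 3:* Let $\bar e=0$.

1) If $a_i<\infty$, then

$$\sum_{j\in J_i}\Big(\frac{a_i}{\mathcal P_{ij}}-a_{\sigma(j)}\Big)_+=1\tag{8}$$

and $\rho_i^*(T)\asymp T^{-a_i}$ as $T\to\infty$. The law (3), (4) attains this order.

2) One has $a_i=\infty$ if and only if neither vertex $0$ nor a cycle containing a rough edge can be reached from $i$. In that case, (3) and (4) give $|y_i(k)|\le\rho$ at all but $K\log(1/\rho)$ instants, for every $\rho\le1/2$.

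Equation (8) is a water-filling condition. Output $i$ needs regressor $j$ at resolution $T^{-a_i/\mathcal P_{ij}}$, while feedback confines that regressor to a range $T^{-a_{\sigma(j)}}$. A regressor whose range is below the required resolution costs nothing. Replacing every $a_{\sigma(j)}$ by zero gives the identification exponent $(\sum_{j\in J_i}\mathcal P_{ij}^{-1})^{-1}$. This is strictly smaller than $a_i$ as soon as $J_i$ contains an output.

In the Lipschitz case, the data requirement is a threshold set by $\mathcal L$.

*Corollary 1:* Let $\mathcal P=\mathbb 1$, $n_v=0$, $\bar e=0$, and

$$N^*=\inf_{h>0}\ \max_i\ \prod_{j}\max\{1,\ \mathcal L_{ij}h_{\sigma(j)}/h_i\}.$$

For all small $\rho$, (3) and (4) give $\|y(k)\|_\infty\le\rho$ at all but $CN^*\log(1/\rho)$ instants. Conversely, there is an output $i$ such that every deterministic controller has a scenario with $|y_i(k)|\ge\mu_i/4$ for all $1\le k\le cN^*$.

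## III. Robust Learning-Based Control

### A. Certified Invariant Sets

Theorem 1 limits the number of violations, but it does not say when they occur. A robust design needs a known time after which there are none.

*Theorem 4:* Let $h$ be $N$-sufficient.

1) There is a set of at most $CN\Lambda$ points, independent of $f$, with the following property. If (3) is built from observations at these points, with noise bounded by $\bar e$, then (4) gives $|y(k)|\le3h$ for all $k\ge\Lambda$.
2) Let $n_v=0$, and suppose that no prior data are available. A random dither $\xi(k)\in\mathbb B(6h)$ can be added to (4) so that the controller declares a time $\tau$ with
$$\mathbb E\,\tau\le CN\Lambda,\qquad|y(k)|\le3h\quad\text{for all }k\ge\tau.$$
The noise $e(k)$ may depend on the entire past, but not on $\xi(k)$. Only the time $\tau$ is random: the certificate is never wrong.

The dither cannot be replaced by deterministic exploration. For the following plant $a_1=p/(1-p)$, and the exponent that a deterministic controller can guarantee is at most $pa_1$.

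*Proposition 1:* Let $n_y=n_w=1$, $\mathcal L=\mu=1$, $\mathcal P=p<1$ and $\bar e=0$. For every deterministic controller without experiments and every large $T$, there is a scenario with $|y(T+1)|\ge cT^{-p^2/(1-p)}$.

### B. General Nominal Dynamics

The upper bound extends to any loop that is exponentially input-to-state stable with respect to the prediction error.

*Proposition 2:* Let $z(k)=f(w(k))+e(k)$ be observed, with $f$ and $e$ as in Assumption 1, and let (3) be used. Suppose that, for some $\theta\in(0,1)$, vector $\bar v\ge0$ and matrix $G\ge0$,

$$|w(k)|\le\bar v+\theta^kG\mu+\sum_{s<k}\theta^{k-1-s}G|\varepsilon(s)|.\tag{9}$$

Put $r(h)=\bar v+Gh$ in (7). If $h$ is $N$-sufficient, then $|w(k)|\le\bar v+4Gh/(1-\sqrt\theta)$ at all but $CN\Lambda$ instants, where $C$ also depends on $\theta$.

This covers constrained and underactuated plants $x^+=F(x,u+f(x)+e)$ in which $F$ is known and $z$ can be recovered from the transition. One applies $u=\kappa(x)-\hat f_k(x)$. Here $\kappa$ is any feedback, such as a robust MPC, for which $x^+=F(x,\kappa(x)+\varepsilon)$ satisfies (9) with $w=x$ whenever $|\varepsilon|\le3\mu$.

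### C. Unknown Input Map

Consider now the model structure of [1],

$$y(k+1)=f(w(k))+e(k),\qquad v(k)=(u(k-n_b),\dots,u(k))\tag{10}$$

with $u(k)\in\mathcal U=[-1,1]^{n_u}$ and $w(k)$ as in (1). Write $w(k)=(x(k),u(k))$. Scenarios must now also satisfy the following condition.

*Assumption 2:* For every $x$ there is a $u\in\mathcal U$ with $f(x,u)=0$.

The controller applies any $u(k)\in\mathcal U$ for which the data do not rule out $f(w(k))=0$, that is,

$$|y(s+1)|\le\bar e+\mathfrak d(w(k)-w(s))\qquad\forall s<k.\tag{11}$$

*Theorem 5:* Consider (10) under Assumptions 1 and 2, with $\sigma(j)=0$ for the inputs.

1) The law (11) is always feasible. It satisfies Theorem 1.1 with $5h$ in place of $3h$ and, if $\bar e=0$, the upper bounds of Theorem 3.
2) Let $\bar e=0$, $n_b=0$ and $\mathcal L>0$, with $\mathcal L_{ij}\ge2$ wherever $\mathcal P_{ij}=1$. Then $\rho_i^*(T)\asymp T^{-a_i}$ for every $i$.

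*Remark 1:* The lower bounds concern plants whose input acts on the output in one step. No converse is claimed for Proposition 2, and the optimal rates under input delays or unmatched uncertainty remain open. The constants obtained here grow rapidly with $n_w$.

## IV. Case Study

The results are evaluated analytically for (1) with two outputs, $n_a=n_v=0$, $\mu=\mathbb 1$ and

$$\mathcal L=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\mathcal P=\begin{bmatrix}1&1/2\\1&1\end{bmatrix}.$$

The first row has the exponents of the function in [1, Example 1]. Equation (8) reads $2a_1-a_2=1$ and $a_2-a_1=1$, so $a=(2,3)$. The table gives the order of the amount of data needed for $|y_1|\le\rho$.

| Plant class and method | Data |
|---|---|
| $\mathcal L,\mathcal P$ above, grid on the whole domain | $\rho^{-3}$ |
| Single exponent $1/2$, optimal controller | $\rho^{-2}$ |
| $\mathcal L,\mathcal P$ above, optimal controller | $\rho^{-1/2}$ |
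| Same with $\mathcal L_{21}=0$ (no rough cycle) | at most $\log(1/\rho)$ |

Componentwise information thus changes the exponent, and not only the constants. The optimal invariant box is also far from square. The choice $h=(\rho,\rho)$ is $N$-sufficient only if $N\ge\rho^{-1}$, whereas the *smaller* box $h=(\rho,\rho^{3/2})$ needs only $N=\rho^{-1/2}$.

With noise $\bar e=(0,\nu)$ and $N>1$, the fixed point of (7) is

$$h(N)=\big(\max\{N^{-2},\sqrt{\nu/N}\},\ \max\{N^{-3},\nu\}\big).$$

Noise on the second output therefore eventually slows the first one from $N^{-2}$ to $N^{-1/2}$, whatever the controller.

## Appendix

Let $D=n_a+1$. For $\lambda\ge1$, the definitions and $\mathcal P_{ij}\le1$ give

$$r(\lambda h)\le\lambda r(h),\qquad\mathcal N_i(\lambda r,\lambda\eta)\le\mathcal N_i(r,\eta),\qquad\mathcal N_i(\lambda r,\eta)\le\lambda^{n_w}\mathcal N_i(r,\eta).\tag{12}$$

If $h$ is $N$-sufficient, then $h\ge\bar e$, and each $i$ satisfies $h_i=\mu_i$ or $\mathcal N_i(r(h),h_i)\le N$.

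*Proof of Lemma 1:* Let $d=\min_{s<k}\mathfrak d_i(w(k)-w(s))$, and write $f_i$ for $f_i(w(k))$. By (2), the minimum in (3) lies in $[f_i-\bar e_i,f_i+\bar e_i+2d]$, and the maximum lies in $[f_i-\bar e_i-2d,f_i+\bar e_i]$. Clipping does not increase the distance to $f_i$, so

$$|\varepsilon_i(k)|\le\min\{3\mu_i,\ 2\bar e_i+d\}.\tag{13}$$

Split each side $j\in J_i$ of $\mathbb B(r)$ into the least number of equal pieces of length at most $\delta_{ij}(\eta/n_w)$. This gives at most $C\mathcal N_i(r,\eta)$ congruent *cells* of $\mathfrak d_i$-diameter at most $\eta$. By (13), an error above $3\eta$ can occur only at the first visit to a cell. ■

*Lemma 2:* Let $g^0\le g^1\le\cdots$ be vectors with $|\varepsilon(k)|\le g^M$ for all $k$. Define the *level* by $\ell(0)=M$ and

$$\ell(k+1)=\max\big\{\ell(k)-1,\ \min\{m\ge0:|\varepsilon(k)|\le g^m\}\big\}.$$

Let $E_m$ be the number of instants with $\ell(k)\le m+1$ and $|\varepsilon(k)|\not\le g^m$. Then $\ell(k)>0$ at no more than $\sum_{m<M}(1+E_m)$ instants. Moreover,

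$$\ell(k)\ge M-k,\qquad|\varepsilon(s)|\le g^{\ell(k)+k-1-s}\quad(s<k).\tag{14}$$

*Proof:* The level falls by at most one per step, and $|\varepsilon(s)|\le g^{\ell(s+1)}$. This gives (14).

Let $A_m=\{k:\ell(k)>m\}$, so that $A_M=\emptyset$. If $k+1\in A_m$, then either $k\in A_{m+1}$ or $k$ is counted in $E_m$. Allowing for the instant $0$ gives $\#A_m\le1+\#A_{m+1}+E_m$. Summing over $m$ proves the claim. ■

If $y(k+1)=\varepsilon(k)$ and $g^M\ge\mu$, then (14) gives $|y(k-l)|\le g^{\ell(k)+l}$ for $0\le l\le n_a$, including the initial outputs. Hence

$$\ell(k)\le m+1\ \Longrightarrow\ |w(k)|\le r(g^{m+D}).\tag{15}$$

*Proof of Theorem 1.1:* Take $g^m=3\cdot2^mh$ and $M=\lceil\log_2\max_i\mu_i/h_i\rceil\le\Lambda$. By (15), Lemma 1 and (12),

$$E_m\le C\sum_{i:\,h_i<\mu_i}\mathcal N_i\big(3\cdot2^{m+D}r(h),\ 2^mh_i\big)\le CN.\tag{16}$$

By Lemma 2, all but $CN\Lambda$ instants have $\ell(k)=0$, and hence $|y(k)|\le3h$. ■

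*Proof of Theorem 1.2:* Let $\mathcal W=\mathbb B(r(3\mu))$. Halving each side $j$ a number $d_j$ of times partitions $\mathcal W$ into $2^d$ *dyadic boxes* of depth $d=\sum_jd_j$. The boxes of all these partitions are used.

Fix an output $i$. A box is *awake* at time $k$ if its depth is at most $k$ and it contains both $w(k)$ and an earlier $w(s)$. Its *vote* is $z_i(s)$ for the earliest such $s$.

For each $m\ge0$, a rule with tolerance $\beta_m=3\cdot2^{-m}\mu_i$ keeps one weight per box. The initial weights are $2^{-n_w}4^{-d}$, which sum to one. The rule returns a weighted median $p_m$ of the awake votes, or zero if their total weight is zero. It *misses* if $|p_m-z_i(k)|>\beta_m$. After a miss, the awake boxes whose vote is wrong by more than $\beta_m$ get weight zero, and the other awake weights are doubled.

A miss deletes at least half of the awake weight, so the total weight never exceeds one. A box of depth $d$ that is never deleted is therefore awake during at most $n_w+2d$ misses.

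To predict, take the largest $m^*\le k$ for which the intervals $[p_m-\beta_m,p_m+\beta_m]$, $m\le m^*$, intersect. Choose a common point and clip it to $[-\mu_i,\mu_i]$. Then $|\varepsilon|\le3\mu$, and $w(k)$ stays in $\mathcal W$. At most $(k+1)^{n_w}$ boxes are awake at time $k$, which gives the claim on the cost.

Let $h_i\le\eta<\mu_i$, and choose $m\le\Lambda$ with $\eta\le2^{-m}\mu_i<2\eta$. If $k\ge m$ and none of the rules $0,\dots,m$ misses, their intervals all contain $z_i(k)$. Then $m^*\ge m$ and $|\varepsilon_i(k)|\le2\beta_m+\bar e_i\le13\eta$.

Consider the coarsest dyadic partition whose sides $j\in J_i$ are at most $\delta_{ij}(\eta/n_w)$. By (12), it has at most $C\mathcal N_i(r(\mu),\eta)\le C2^{n_w\Lambda}$ boxes, so its depth is at most $C\Lambda$. At most $C\mathcal N_i(r,\eta)$ of its boxes meet $\mathbb B(r)$. Their votes err by at most $\eta+2\bar e_i\le\beta_m$, so the rules $0,\dots,m$ never delete them.

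Now count the misses of these rules, the first visits to these boxes and the first $C\Lambda$ instants. This shows that Lemma 1 holds for $\eta\ge h_i$ with threshold $13\eta$ and bound $C\Lambda^2\mathcal N_i(r,\eta)$. The previous proof, with $g^m=13\cdot2^mh$, gives the result. ■

The two parts of Theorem 2 share some notation. Let $I=\{i:h_i>\bar e_i\}$. By (6) and (7), $h\le\mu$, and each $i\in I$ has a nonempty $S_i\subseteq J_i$ with $r_j(h)>0$ for $j\in S_i$ and

$$\prod_{j\in S_i}\frac{\delta_{ij}(h_i)}{r_j(h)}\le\frac1N.\tag{17}$$

For $0\le t<T$, a *predecessor* of $w(t)$ is an experiment point or a regressor $w(s)$ with $0\le s<t$. There are at most $2T$ of them. A *collision at time $t$ and scale $m$* is a pair $(i,q)$, with $i\in I$ and $q$ a predecessor, such that

$$|w_j(t)-q_j|\le\delta_{ij}(2^{-m}h_i)\qquad\forall j\in S_i.\tag{18}$$

The values $y(k),v(k)$ are generated at *stage* $k$, for $k\ge-n_a$, after the experiments. Note that $q_j$ is always fixed before the stage that generates $w_j(t)$.

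*Proof of Theorem 2.1:* Answer every experiment with zero. At stage $k+1$, choose $v(k+1)\in[-1,1]^{n_v}$. Choose $z_i(k)$ in $[h_i/4,h_i/2]$ if $u_i(k)\ge0$, and in $[-h_i/2,-h_i/4]$ otherwise. The initial outputs are generated in the same way with $u=0$. Any such choices give $|y(k+1)|\ge h/4$. We show that they can be made without collisions at scale $0$.

To each triple $(t,i,q)$ attach a product over $j\in S_i$. Once $w_j(t)$ has been generated, the $j$th factor is the indicator of its inequality in (18), with $m=0$. Before that, the factor is $8\delta_{ij}(h_i)/r_j(h)$. If the choices of one stage are independent and uniform, the expected product does not increase.

Let $\Pi_t(k)$ be the sum of these products over $(i,q)$ after stage $k$, and let $\Pi_t=0$ unless $0\le t<T$. If $t>k+n_a$, no coordinate of $w(t)$ has been generated, and (17) gives $\Pi_t(k)\le\gamma:=2Tn_y8^{n_w}/N$. Define

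$$\Psi(k)=\sum_{l=0}^{n_a}2^l\,\Pi_{k+l}(k).$$

Then $\Psi(-D)=0$, and uniform choices at stage $k+1$ give

$$\mathbb E\,\Psi(k+1)\le\sum_{l=0}^{n_a}2^l\,\Pi_{k+1+l}(k)\le\tfrac12\Psi(k)+2^{n_a}\gamma.$$

At every stage, some choice therefore keeps $\Psi\le2^D\gamma$, which is less than one for small $c$. Since $\Pi_k(k)\le\Psi(k)$ is the number of collisions at time $k$, there are none.

It remains to realize the trajectory. For $i\notin I$, take $f_i=0$ and $e_i(k)=z_i(k)$. For $i\in I$, take $e_i=0$. Each $w(t)$ is at $\mathfrak d_i$-distance greater than $h_i$ from its predecessors, while the assigned values differ by at most $h_i$. The assigned values $\zeta_q$ thus satisfy (2). Since $\mathfrak d_i$ is subadditive, the McShane extension $\min_q(\zeta_q+\mathfrak d_i(w-q))$ [18], clipped to $[-\mu_i,\mu_i]$, interpolates them and satisfies Assumption 1. In this scenario, the controller reproduces the constructed trajectory. ■

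*Proof of Theorem 2.2:* A plant drawn in advance cannot avoid all collisions. It is given independent detail at many scales, so that the benefit of a collision dies out.

*Step 1 (the scenario).* Let $M=\lceil2D\log_2(2N)\rceil$. For $i\in I$ and $0\le m<M$, place independent uniform values in $[-1,1]$ on the grid with spacings $\delta_{ij}(2^{-m}h_i)/2$, $j\in S_i$. Let $\psi_{im}$ be their multilinear interpolant. Then

$$|\psi_{im}(w)-\psi_{im}(w')|\le4\sum_{j\in S_i}\min\Big\{1,\frac{|w_j-w'_j|}{\delta_{ij}(2^{-m}h_i)}\Big\}\le\frac{4\,\mathfrak d_i(w-w')}{2^{-m}h_i}.$$

Hence $f_i=\frac1{4M}\sum_{m<M}2^{-m}h_i\psi_{im}$ satisfies Assumption 1. Take $e_i=0$ for $i\in I$. For $i\notin I$, take $f_i=0$ and $e_i(k)$ uniform on $[-h_i,h_i]$. The initial outputs are uniform on $\mathbb B(h)$, the $v(k)$ are uniform, and all draws are independent.

Let $\mathcal G_k$ be generated by the random seed of the controller, the stages up to $k$, and the grid values that enter $f$ at the experiment points and at $w(0),\dots,w(k-1)$. Let $m(k)$ be the least scale below $M$ with no collision at time $k$, or $M$ if there is none. Put $m(k)=0$ for $k<0$.

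Suppose that $k\ge0$ and $m(k)<M$. For each $i\in I$, some grid value of $\psi_{i,m(k)}$ has weight at least $2^{-n_w}$ at $w(k)$. It has weight zero at all predecessors, so it is still uniform given $\mathcal G_k$. The coordinates generated at stage $k+1$ are therefore conditionally independent, and each $y_i(k+1)$ with $h_i>0$ has conditional density at most

$$\Gamma\,2^{m(k)}/h_i,\qquad\Gamma=2^{n_w+1}M.\tag{19}$$

This bound also holds for the initial outputs, and for the components of $v$ with $h_i$ replaced by one.

*Step 2 (upward jumps are rare).* Let $\bar m(k)=\max_{1\le l\le D}m(k-l)$. Define $X(k)=(m(k)-\bar m(k)+1)_+$ if $m(k)>0$ and $\bar m(k)<M$, and $X(k)=0$ otherwise.

If $\bar m(k)=b$ and $X(k)\ge x$ for an integer $x\ge1$, there is a collision at scale $m'=(b+x-2)_+$. Fix $b$ and $(i,q)$, and condition successively on the $D$ stages that generate $w(k)$. Since $\delta_{ij}(2^{-m'}h_i)\le2^{-m'}\delta_{ij}(h_i)$, (19) shows that each $j\in S_i$ contributes a factor of at most $8\Gamma2^{-x}\delta_{ij}(h_i)/r_j(h)$. Summing over $b$, $i$ and $q$, and using (17), gives

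$$\Pr(X(k)\ge x\mid\mathcal G_{k-D})\le\gamma2^{-x},\qquad\gamma=2Tn_yM(8\Gamma)^{n_w}/N.$$

In particular, $\mathbb E[2^{X(k)/2}\mid\mathcal G_{k-D}]\le1+3\gamma$. The hypothesis on $T$ makes $\gamma$ as small a constant as needed.

*Step 3 (collisions die out).* Let $F_{k,b}$ be the event that $m(k)\ge b\ge1$ and $m(s)<M$ for all $s<k$. On this event, every $s\le k$ with $m(s)>0$ satisfies $m(s)\le\bar m(s)-1+X(s)$. Starting at $k$, move back repeatedly to an instant that attains $\bar m$, until $\bar m=0$. If $n$ instants are visited, then

$$\sum_{k-nD<s\le k}X(s)\ge n+b.$$

One of the $D$ residue classes modulo $D$ then has a sum $Y\ge(n+b)/D$. For each class, Step 2 gives $\mathbb E\,2^{Y/2}\le(1+3\gamma)^n$. Markov's inequality applied to $2^{Y/2}-1$ yields

$$\Pr(F_{k,b})\le D\sum_{n\ge1}\frac{(1+3\gamma)^n-1}{2^{(n+b)/(2D)}-1}\le C\gamma\,2^{-b/(2D)}$$

provided that $1+3\gamma\le2^{1/(4D)}$. For $k<T\le N$, the choice of $M$ now gives

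$$\Pr(m(k)>0)\le\Pr(F_{k,1})+\sum_{0\le s<k}\Pr(F_{s,M})\le C\gamma\le1/8.$$

If $m(k)=0$, then by (19) the inequality $|y(k+1)|\ge h/(16n_y\Gamma)$ fails with conditional probability at most $1/8$. ■

*Proof of Theorem 3:* The set $\mathcal A$ is closed under componentwise maxima and contains all small positive vectors. Some sequence in $\mathcal A$ therefore increases to $a$, and the left side of (8) is at most one when $a_i<\infty$. Suppose that it is less than one. In a late member of the sequence, replace the $i$th entry by a number slightly above $a_i$. The $i$th constraint still holds, and the others are only relaxed. This contradicts the definition of $a_i$ and proves (8).

For the upper bound, choose $b\in\mathcal A$ with $b>0$ and $b_i=a_i$. Given $M$, let $s_m=2^{m-M}$ and $g_l^m=3\|\mu\|_\infty s_m^{b_l}$. For $m<M$, (15) and Lemma 1 give

$$E_m\le K\sum_l s_m^{-\sum_{j\in J_l}(b_l/\mathcal P_{lj}-b_{\sigma(j)})_+}\le K2^{M-m}.\tag{20}$$

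By Lemma 2, $|y_i(k)|\le K2^{-Ma_i}$ at all but $K2^M$ instants.

For the lower bound, let $h_l=N^{-a_l}$, with $N^{-\infty}=0$. For finite $a_l$, take $S=\{j\in J_l:a_l/\mathcal P_{lj}>a_{\sigma(j)}\}$. By (8), $\prod_{j\in S}r_j(h)/\delta_{lj}(h_l)\ge N/K$. Thus $h$ is $(N/K)$-necessary for large $N$. Theorem 2.1, with $N$ a large multiple of $T+1$, gives $\rho_i^*(T)\ge T^{-a_i}/K$.

For part 2, $a_i=\infty$ if and only if the recession cone of $\mathcal A$ contains a vector with $b_i>0$. This cone is defined by $b\ge0$ and $b_{\sigma(j)}\ge b_l/\mathcal P_{lj}$ for all $l$ and $j\in J_l$, with $b_0=0$. Along any walk from $i$, such a vector is positive and nondecreasing, and it increases strictly on rough edges. The walk can therefore reach neither $0$ nor a rough cycle.

Conversely, suppose that the graph condition holds. Let $b_l$ be the largest product of the numbers $1/\mathcal P$ along a walk from $i$ to $l$, with $b_l=0$ if there is no such walk. All reachable cycles have product one, so $b$ is finite and lies in the cone.

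The outputs reachable from $i$ form a closed subsystem under (3) and (4), and $b>0$ on it. For this subsystem, the exponents in (20) vanish and $E_m\le K$. Hence $|y_i(k)|\le K2^{-Mb_i}$ at all but $KM$ instants. ■

*Proof of Corollary 1:* Choose $h>0$ at which the maximum defining $N^*$ is at most $2N^*$. All small multiples of $h$ are $2N^*$-sufficient, so Theorem 1.1 gives the first claim.

The second claim is void if $N^*\le2$, provided that $c<1/2$. Otherwise, let $N=N^*/2$, and take a fixed point of (7) with $\bar e=\nu\mu$, where $0<\nu<1$. If all its components were below those of $\mu$, it would satisfy $\mathfrak t_N(r(h))\le h$, which implies $N^*\le N$. So $h_i=\mu_i$ for some $i$. Letting $\nu\to0$ along a subsequence gives a fixed point for $\bar e=0$ with the same property, and Theorem 2.1 applies. ■

*Proof of Theorem 4:* For part 1, take one point in each cell counted in (16), for every $m<M$. By (13), $E_m=0$. Hence $\ell(k)=(M-k)_+$.

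For part 2, let $B=\mathbb B(r(3h))$. For each $i$ with $h_i<\mu_i$, partition $B$ into at most $CN$ congruent cells of $\mathfrak d_i$-diameter at most $h_i$. A cell is *empty* if it contains no earlier regressor. Let $\xi(k)$ be uniform on $\mathbb B(6h)$ if $w(k)\in B$ and some cell is empty, and zero otherwise. Let $\tau$ be the first instant with $w(k)\in B$ and no empty cell. By (13) and induction, $w(k)\in B$ for all $k\ge\tau$.

Now $y(k+1)=\varepsilon(k)+\xi(k)$. With $g^m=3\cdot2^mh$, (15) therefore holds with an extra factor of three. The proof of Theorem 1.1 still shows that at most $CN\Lambda$ instants have $|\varepsilon(k)|\not\le3h$.

If $D$ consecutive instants have neither such an error nor $w(k)\in B$, then the next regressor lies in $B$. Thus

$$\tau\le(D+1)(R+CN\Lambda+1)$$

where $R$ is the number of instants $k<\tau$ with $w(k)\in B$. Cover these instants by disjoint *trials* $k,\dots,k+D$, each starting at the first such instant not yet covered.

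Suppose that $H\ge1$ cells are empty when a trial starts, and let $A$ be their union. One partition contains at least $H/n_y$ of them, so $\operatorname{vol}A/\operatorname{vol}B\ge H/(CN)$. The trial *succeeds* if one of its regressors lies in $A$.

Until success, and while $w\in B$, the dither is active and $|\varepsilon|\le3h$. The conditional density of the next output is then at least $2^{-n_y}$ times the uniform density on $\mathbb B(3h)$. By backward induction, the success probability is at least $2^{-n_yD}$ times its value for independent uniform outputs. For such outputs, $w(k+D)$ is uniform on $B$. A trial therefore succeeds with conditional probability at least $H/(CN)$.

Each success lowers $H$, so $\mathbb ER\le(D+1)\sum_{1\le H\le CN}CN/H\le CN\Lambda$. ■

*Proof of Proposition 1:* Let $\eta=(8T)^{-p/(1-p)}$, so that $\eta^{1/p}=\eta/(8T)$. Choose $y(0)$ and $z(0),\dots,z(T-1)$ in $[0,\eta]$. Each new output then ranges over a closed interval of length $\eta$. Half of that interval is at distance at least $\eta/4$ from $\eta\mathbb Z$. At most a quarter of it is within $\eta^{1/p}$ of an earlier output.

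Hence $y(0),\dots,y(T-1)$ can be kept $\eta^{1/p}$ apart and at distance at least $\eta/4$ from $\eta\mathbb Z$, after which $y(T)$ is placed in $\eta\mathbb Z$. Every value $z(T)\in[\eta-(\eta/4)^p,(\eta/4)^p]$ is then compatible with (2). One of the two endpoints gives $|y(T+1)|\ge(\eta/4)^p-\eta/2$. The data are extended as in Theorem 2.1. ■

*Proof of Proposition 2:* Let $\lambda=\theta^{-1/2}$, $g^m=3\lambda^mh$ and $M=\lceil\log_\lambda\max_i\mu_i/h_i\rceil$. Substituting (14) into (9) gives

$$|w(k)|\le\bar v+\frac{4\lambda^{\ell(k)}}{1-\sqrt\theta}\,Gh.$$

Lemma 1 and (12) yield $E_m\le CN$, and Lemma 2 completes the proof. ■

*Proof of Theorem 5.1:* The input given by Assumption 2 satisfies (11). Any input satisfying (11) gives, for all $s<k$,

$$|y(k+1)|\le|y(s+1)|+2\bar e+\mathfrak d(w(k)-w(s))\le3\bar e+2\,\mathfrak d(w(k)-w(s)).$$

Also $|y|\le2\mu$. Lemma 1 therefore holds for $\varepsilon(k):=y(k+1)$ with threshold $5\eta$. The proofs of the upper bounds use no other property of the controller. ■

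*Proof of Theorem 5.2:* Every row depends on the inputs, so all $a_i$ are finite. Let $h_i=(AT)^{-a_i}$ and $\delta_{ij}=\delta_{ij}(2h_i)$, where the constant $A$ is fixed below and $T$ is large.

Let $\phi_i$ be the tent map of $[h_i,2h_i]$ onto itself, and consider the autonomous system $y_i(k+1)=\phi_i(y_i(k-n_a))$. The hypothesis on $\mathcal L$ gives, for large $T$ and every $j$,

$$|\phi_i(s)-\phi_i(s')|\le\min\{h_i,2|s-s'|\}\le\mathcal L_{ij}|s-s'|^{\mathcal P_{ij}}.\tag{21}$$

The state $x(k)$ stays in $Q=\prod_{j:\sigma(j)\ne0}[h_{\sigma(j)},2h_{\sigma(j)}]$. For each $i$, take the coarsest dyadic partition of $Q$ with sides at most $\delta_{ij}$. Let $\pi_i$ be the relative volume of one of its cells, and let $V_i=\prod_{j:\sigma(j)=0}2\delta_{ij}$. By (8),

$$\pi_iV_i\asymp1/(AT)\tag{22}$$

with constants independent of $A$ and $T$. In particular, $T\pi_i$ grows as a positive power of $T$.

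Draw $x(0)$ uniformly from $Q$. The tent map preserves the uniform distribution, and the successive halves visited by its orbit are independent fair bits. The dyadic interval of depth $d$ that contains a point is determined by the next $d$ bits. The cells occupied by $x(k)$ are therefore uniform, and they are mutually independent along each residue class of $k$ modulo some integer of order $\log T$.

Apply the Chernoff bound to each class, and a union bound over the classes and the $O(T)$ cells. For large $T$, there is an orbit that visits every cell of the $i$th partition at most $2T\pi_i$ times before time $T$, for every $i$.

Present this orbit to the controller, record $w(k)=(x(k),u(k))$, and define

$$f_i(w)=\max_{k<T}\big(y_i(k+1)-\mathfrak d_i(w-w(k))\big)_+.$$

This function satisfies (2) and $|f|\le2h\le\mu$. By (21), $f(w(k))=y(k+1)$, so the closed loop reproduces the orbit.

If $f_i(x,u)\ne0$, then $(x,u)$ is within $\delta_{ij}$ of some $w(k)$ in every coordinate $j$. For fixed $x$, the corresponding $x(k)$ lie in at most $6^{n_w}$ cells. By (22), these inputs $u$ have total volume at most $2\cdot6^{n_w}T\pi_iV_i\le K/A$. For large $A$, the union of these sets over $i$ does not cover $\mathcal U$, so Assumption 2 holds.

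In this scenario $y(k)\ge h$ for $k=1,\dots,T$. Together with part 1, this proves the claim. ■
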